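# Consistency of the Empirical LPDR: A Proof by Squeezing Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

The least probable disagreement region (LPDR) scores an unlabeled sample by the smallest change in a classifier that flips the sample's label. The main theorem on LPDR states that its Monte Carlo estimate converges and ranks the samples correctly. This paper proves the theorem with one counting bound and one chain of norms, without Hoeffding's inequality or uniform convergence. As originally printed, the convergence claim is false in one boundary case, which the original proof passes over by using a stronger hypothesis. This paper proves the whole theorem under that hypothesis, proves the printed version outside the boundary case, and gives a counterexample in that case.

## 1 Introduction

An active learner must decide which unlabeled samples are worth labeling, and a common rule prefers samples near the decision boundary. *Active Learning: Sampling in the Least Probable Disagreement Region* (Anonymous, n.d.), referred to here as the source paper, measures nearness by LPDR. It estimates LPDR from $C$ hypotheses and $S$ random instances. Its Theorem 1 asserts convergence and rank-order consistency of the estimate when $(\log C)/S\to0$ and the hypotheses have an approximation property.

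The original proof shows that all the relevant empirical disagreement rates are accurate simultaneously. However, the theorem concerns only the smallest rate, or equivalently the largest agreement rate. The mean of a maximum is at least the largest of the means, and its $k$th moment is at most the sum of the $k$th moments. For a suitable $k$, these two bounds meet in the limit and force the maximum to converge. This paper makes three contributions.

1. It gives a short, self-contained proof of convergence and rank-order consistency. The only general inequalities used are Markov's inequality and the monotonicity of $L^p$ norms.
2. It identifies the boundary case in which the printed convergence claim fails, and shows that rank-order consistency holds even there.
3. It extends the argument to almost sure convergence and to randomly sampled hypotheses.

## 2 Related Work

*Consistency of LPDR* was first studied in the source paper, which builds on the disagreement metric (Hanneke, 2014). Its proof combines Hoeffding's inequality (Hoeffding, 1963), a union bound, an auxiliary subfamily of hypotheses, and two comparisons of infima. Cho et al. (2024) study the same quantity under the name *least disagree metric*. They obtain a finite-sample bound, consistency, and preservation of order for random hypothesis sets, under Lipschitz and coverage assumptions on a Polish hypothesis space.

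*Uniform convergence* over a finite class is the standard approach to minima of empirical means (Kleywegt et al., 2002; Shalev-Shwartz & Ben-David, 2014, Chapter 4). Together with $|\min f-\min g|\le\max|f-g|$, it gives the shortest earlier route to the theorem of which we are aware, but it leaves the probabilistic work inside Hoeffding's inequality.

*Moment methods* supply the ingredients used here, none of which is new. The counting bound in Eq. 2 is the calculation of Hązła & Holenstein (2015, Sections 2–3), who build on Janson et al. (2004) and Impagliazzo & Kabanets (2010) to prove Chernoff bounds. Ahle (2022) gives sharper moment estimates. Bounding a maximum through a sum of $k$th powers is classical (van der Vaart & Wellner, 1996, Section 2.2), as is the downward bias of an empirical minimum (Mak et al., 1999). This paper combines these facts so that no tail estimate for an individual hypothesis is needed.

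## 3 Least Probable Disagreement Region (LPDR)

This section recalls LPDR and its estimate, states the theorem, and relates it to the statement in the source paper.

### 3.1 Definition of LPDR

Fix a class $\mathcal H$ of measurable classifiers on $\mathcal X$, a classifier $\hat h\in\mathcal H$, and a finite pool $\mathcal U=\{\boldsymbol x_1,\dots,\boldsymbol x_M\}\subset\mathcal X$. Let $X$ be a random instance. Suppressing $\hat h$ in the notation, write

$$
\rho(h)=\mathbb P[h(X)\ne\hat h(X)],\qquad
\mathcal H(\boldsymbol x)=\{h\in\mathcal H:h(\boldsymbol x)\ne\hat h(\boldsymbol x)\}.
$$

The sets $\mathcal H(\boldsymbol x)$ are taken to be nonempty for $\boldsymbol x\in\mathcal U$, and the LPDR of $\boldsymbol x$ is

$$
L(\boldsymbol x)=\inf_{h\in\mathcal H(\boldsymbol x)}\rho(h).
$$

### 3.2 Empirical LPDR

Let $X_1,X_2,\dots$ be independent copies of $X$. For each $C$, fix $\mathcal H_C\subset\mathcal H$ of size $C$, and put $\mathcal H_C(\boldsymbol x)=\mathcal H_C\cap\mathcal H(\boldsymbol x)$. The empirical LPDR is

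$$
\tilde L(\boldsymbol x)=\min_{h\in\mathcal H_C(\boldsymbol x)}\rho_S(h),
\qquad
\rho_S(h)=\frac1S\sum_{i=1}^S\mathbb I[h(X_i)\ne\hat h(X_i)].
$$

An empty minimum is $1$ and an empty maximum is $0$. Limits are taken in the regime

$$
\min(S,C)\to\infty,\qquad \frac{\log C}{S}\to0. \tag{1}
$$

The approximation property is stated here with an explicit radius.

**Property 1 (radius $r$).** *For each $\boldsymbol x\in\mathcal U$ and each $h\in\mathcal H(\boldsymbol x)$ with $\rho(h)\le r$, one can choose $h_C\in\mathcal H_C$ for all large $C$ so that $h_C(\boldsymbol x)=h(\boldsymbol x)$ and $\rho(h_C)\to\rho(h)$.*

The source paper also imposes this condition on hypotheses outside $\mathcal H(\boldsymbol x)$, which is not needed here. Call $\boldsymbol x$ *covered* if Property 1 is not vacuous at $\boldsymbol x$, that is, if some $h\in\mathcal H(\boldsymbol x)$ has $\rho(h)\le r$. In particular, $\boldsymbol x$ is covered whenever $L(\boldsymbol x)<r$.

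**Theorem 1.** *Assume Property 1 with some $r\ge\max_{\boldsymbol x\in\mathcal U}L(\boldsymbol x)$. Under Eq. 1, the following hold.*

1. *(convergence) For every covered $\boldsymbol x\in\mathcal U$, $\tilde L(\boldsymbol x)\to L(\boldsymbol x)$ in mean square, and hence in probability.*
2. *(rank-order consistency) If $L(\boldsymbol x_1),\dots,L(\boldsymbol x_M)$ are distinct, then with probability tending to $1$,*
$$
\tilde L(\boldsymbol x_i)<\tilde L(\boldsymbol x_j)\iff L(\boldsymbol x_i)<L(\boldsymbol x_j)
$$
*for all $i,j$ simultaneously, whether or not the samples are covered.*

Appendix A.1 contains the complete proof.

### 3.3 Radius in Property 1

The source paper prints Property 1 with $r=\max_{\mathcal U}L$. Its proof, at its Eq. 5, applies the property to every $h\in\mathcal H(\boldsymbol x)$, which amounts to $r=1$. Theorem 1 handles both readings.

With $r=1$, or any $r>\max_{\mathcal U}L$, every sample is covered, and both original conclusions follow without exception.

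With the printed radius, rank-order consistency still holds in full. A sample is uncovered only if it has the largest LPDR in the pool and its defining infimum is not attained. The next theorem shows that no proof can remove this exception.

**Theorem 2.** *There is an example with linear classifiers in the plane in which Property 1 holds exactly as printed in the source paper, while a sample $\boldsymbol x\in\mathcal U$ has $L(\boldsymbol x)=1/2$ and $\tilde L(\boldsymbol x)=1$ almost surely for all $S\ge1$ and $C\ge2$.*

The example is constructed in Appendix A.2.

## 4 Comparison with Earlier Proofs

This section describes what the moment argument removes. The proof places the $L^1$ and $L^2$ norms of $1-\tilde L(\boldsymbol x)$ between two deterministic quantities with the same limit. The mean therefore converges and the variance vanishes. Table 1 compares the ingredients.

**Table 1: Ingredients of the convergence proofs.**

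| | Source paper | Textbook route | This paper |
|---|---|---|---|
| Concentration inequality | Hoeffding | Hoeffding | none |
| Estimate per hypothesis | two tails | two tails | one raw moment, from above |
| Uniform convergence | needed | needed | not needed |
| Passage to the optimum | auxiliary subfamily, two comparisons of infima | perturbation bound for minima | one chain of norms |

If Hoeffding's inequality is taken for granted, the textbook route also occupies only a few lines. A self-contained version must prove an exponential tail bound as well. Even the elementary proof of Hązła & Holenstein (2015) starts from Eq. 2 below. The textbook route would then convert that bound into an exponential tail, apply it in both directions, combine the exceptional events, and compare minima. Here Eq. 3 replaces those four steps.

## 5 Conclusion

This paper derives consistency of the empirical LPDR from a lower bound on a mean and an upper bound on one high moment. The condition $(\log C)/S\to0$ has a single role: it permits a moment order $k$ with $\log C\ll k\ll S$. The same moment gives rank-order consistency, including in the boundary case where convergence can fail.

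## References

Thomas D. Ahle. Sharp and simple bounds for the raw moments of the binomial and Poisson distributions. *Statistics & Probability Letters*, 182, 2022. arXiv:2103.17027.

Anonymous. Active learning: Sampling in the least probable disagreement region. Manuscript under double-blind review, n.d.

Seong Jin Cho, Gwangsu Kim, Junghyun Lee, Jinwoo Shin, and Chang D. Yoo. Querying easily flip-flopped samples for deep active learning. In *ICLR*, 2024. arXiv:2401.09787.

Steve Hanneke. Theory of disagreement-based active learning. *Foundations and Trends in Machine Learning*, 7(2–3):131–309, 2014.

Jan Hązła and Thomas Holenstein. Upper tail estimates with combinatorial proofs. In *STACS*, 2015. arXiv:1405.2349.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

Russell Impagliazzo and Valentine Kabanets. Constructive proofs of concentration bounds. In *APPROX-RANDOM*, 2010.

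Svante Janson, Krzysztof Oleszkiewicz, and Andrzej Ruciński. Upper tails for subgraph counts in random graphs. *Israel Journal of Mathematics*, 142:61–92, 2004.

Anton J. Kleywegt, Alexander Shapiro, and Tito Homem-de-Mello. The sample average approximation method for stochastic discrete optimization. *SIAM Journal on Optimization*, 12(2):479–502, 2002.

Wai-Kei Mak, David P. Morton, and R. Kevin Wood. Monte Carlo bounding techniques for determining solution quality in stochastic programs. *Operations Research Letters*, 24:47–56, 1999.

Shai Shalev-Shwartz and Shai Ben-David. *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press, 2014.

Aad W. van der Vaart and Jon A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

## A Proofs of Theorems

### A.1 Proof of Theorem 1

Take $S,C\ge2$ and $k=\lceil\sqrt{S\log C}\,\rceil\ge2$. By Eq. 1, $k\to\infty$, $k/S\to0$, and $C^{1/k}\to1$. Write $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$. Fix $\boldsymbol x\in\mathcal U$ and set

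$$
q=1-L(\boldsymbol x),\qquad A_h=1-\rho_S(h),\qquad
A=\max_{h\in\mathcal H_C(\boldsymbol x)}A_h=1-\tilde L(\boldsymbol x).
$$

For $h\in\mathcal H_C(\boldsymbol x)$, the variable $A_h$ is an average of $S$ independent indicators with mean $1-\rho(h)\le q$. Expanding its $k$th power gives

$$
\mathbb E[A_h^k]\le\frac1{S^k}\sum_{i_1,\dots,i_k=1}^S q^{|\{i_1,\dots,i_k\}|}
\le\Big(q+\frac{k-1}S\Big)^k. \tag{2}
$$

For the second inequality, sum over $i_k,\dots,i_1$ in turn. Each index either is new (at most $S$ choices, factor $q$) or repeats an earlier one (at most $k-1$ choices, factor $1$).

Since $A\ge A_h$ for each such $h$, and $A^k\le\sum_{h\in\mathcal H_C(\boldsymbol x)}A_h^k$,

$$
\max_{h\in\mathcal H_C(\boldsymbol x)}\big(1-\rho(h)\big)
\;\le\;\mathbb E[A]\;\le\;\|A\|_2\;\le\;\|A\|_k
\;\le\;C^{1/k}\Big(q+\frac{k-1}S\Big)\;\longrightarrow\;q. \tag{3}
$$

*Convergence.* By Property 1, the left end of Eq. 3 has limit inferior at least $1-\rho(h)$ for every $h\in\mathcal H(\boldsymbol x)$ with $\rho(h)\le r$. If $\boldsymbol x$ is covered, these numbers have supremum $q$. Every term of Eq. 3 then tends to $q$, so

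$$
\mathbb E\big[(\tilde L(\boldsymbol x)-L(\boldsymbol x))^2\big]
=\|A\|_2^2-2q\,\mathbb E[A]+q^2\longrightarrow0.
$$

*Rank-order consistency.* Let $\boldsymbol x,\boldsymbol x'\in\mathcal U$ and $L(\boldsymbol x')<t<L(\boldsymbol x)$. Then $L(\boldsymbol x')<r$, so $\boldsymbol x'$ is covered and $\mathbb P[\tilde L(\boldsymbol x')\ge t]\to0$. Also $q<1-t$, so Markov's inequality and Eq. 3 give

$$
\mathbb P[\tilde L(\boldsymbol x)\le t]\le\Big(\frac{\|A\|_k}{1-t}\Big)^k\longrightarrow0.
$$

Thus $\tilde L(\boldsymbol x')<\tilde L(\boldsymbol x)$ with probability tending to $1$. There are finitely many pairs, so with probability tending to $1$ all of them are correctly and strictly ordered. ∎

### A.2 Proof of Theorem 2

Let $X$ be uniform on the unit circle, and let $\mathcal H$ consist of

$$
h_\theta(\boldsymbol z)=\operatorname{sgn}(z_1\cos\theta+z_2\sin\theta),\qquad -\pi<\theta\le\pi,
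$$

with the source paper's convention $\operatorname{sgn}(0)=1$. Take $\hat h=h_0$ and $\mathcal U=\{\boldsymbol x\}$, where $\boldsymbol x=(1,0)$. Then $\rho(h_\theta)=|\theta|/\pi$, and $h_\theta\in\mathcal H(\boldsymbol x)$ exactly when $|\theta|>\pi/2$. Hence $L(\boldsymbol x)$ and the printed radius both equal $1/2$.

Let $\mathcal H_C$ consist of $h_\pi$ and the grid hypotheses with $\theta=j\pi/(2C-2)$ for $j=1,\dots,C-1$. Every $h\in\mathcal H$ with $\rho(h)\le1/2$ labels $\boldsymbol x$ as $+1$. So does every grid hypothesis, and one of them has $\rho$-value within $1/(2C-2)$ of $\rho(h)$. The printed property therefore holds, including its requirement on hypotheses outside $\mathcal H(\boldsymbol x)$.

However, $\mathcal H_C(\boldsymbol x)=\{h_\pi\}$ and $\rho(h_\pi)=1$. Therefore $\tilde L(\boldsymbol x)=1$ almost surely. ∎

## B Extensions

Neither theorem depends on this appendix. Fix $\boldsymbol x\in\mathcal U$ and write $\ell_C=\min_{h\in\mathcal H_C(\boldsymbol x)}\rho(h)$. The left end of Eq. 3 is $1-\ell_C$, so $\ell_C\to L(\boldsymbol x)$ when $\boldsymbol x$ is covered.

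### B.1 Finite-sample Bound and Almost Sure Convergence

The original proof yields an exponential bound along the way. The counting argument also gives one: for every $\epsilon>0$,

$$
\mathbb P\big[|\tilde L(\boldsymbol x)-\ell_C|\ge\epsilon\big]\le(C+1)e^{-\epsilon^2S/4}. \tag{4}
$$

This is trivial if $\mathcal H_C(\boldsymbol x)$ is empty. Otherwise, let $Z$ be any average of $S$ independent indicators with means at most $p$. The derivation of Eq. 2 applies to $Z$ for every integer $k\ge1$, with $p$ in place of $q$. Choose $k=\lceil\epsilon S/2\rceil$. If $p+\epsilon\le1$, Markov's inequality gives

$$
\mathbb P[Z\ge p+\epsilon]\le\Big(\frac{p+\epsilon/2}{p+\epsilon}\Big)^k
\le(1-\epsilon/2)^k\le e^{-\epsilon^2S/4}.
$$

If $p+\epsilon>1$, the probability is zero. Apply this bound with $p=1-\ell_C$ to $A_h$ for each $h\in\mathcal H_C(\boldsymbol x)$, and with $p=\ell_C$ to $\rho_S(h)$ for one $h$ attaining $\ell_C$. Adding the probabilities proves Eq. 4.

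Now take any sequence of pairs $(S,C)$ satisfying Eq. 1. Each pair occurs finitely often, and eventually $C\le e^{\epsilon^2S/16}$. For fixed $S$, the right side of Eq. 4 summed over all such $C$ is at most $2e^{-\epsilon^2S/8}$, which is summable in $S$. The Borel–Cantelli lemma, applied for each rational $\epsilon>0$, gives $\tilde L(\boldsymbol x)-\ell_C\to0$ almost surely. The convergence in Theorem 1 is therefore almost sure along the sequence.

### B.2 Randomly Sampled Hypotheses

Suppose that $\mathcal H_C$ is random and independent of $X_1,X_2,\dots$. Conditioning on it gives

$$
\mathbb E[A\mid\mathcal H_C]\ge1-\ell_C,\qquad
\mathbb E[A^k\mid\mathcal H_C]\le C\Big(q+\frac{k-1}S\Big)^k.
$$

Thus Eq. 3 holds with left end $1-\mathbb E[\ell_C]$. Since $0\le\ell_C\le1$, mean-square convergence follows whenever $\ell_C\to L(\boldsymbol x)$ in probability.

This includes the consistency conclusion of Cho et al. (2024, Theorem 1). Their assumptions provide a metric $d$ and a constant $B$ with $\mathbb P[h(X)\ne h'(X)]\le B\,d(h,h')$. They also require, for each $\epsilon\in(0,1)$, that with probability tending to $1$ the $d$-distance between $\mathcal H_C(\boldsymbol x)$ and $\{h\in\mathcal H(\boldsymbol x):\rho(h)\le L(\boldsymbol x)+\epsilon\}$ is at most $\alpha(C,\epsilon)/B$, where $\alpha(C,\epsilon)\to0$. On that event, the triangle inequality for disagreement probabilities gives

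$$
L(\boldsymbol x)\le\ell_C\le L(\boldsymbol x)+\epsilon+\alpha(C,\epsilon).
$$

Hence $\ell_C\to L(\boldsymbol x)$ in probability, as required.
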